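\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Corollary]{cor}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Definition]{defi}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hyp}{Hyp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{A Row--Column Proof of the Variance Formula\\ for Clustering Comparison Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correcting a clustering comparison measure for chance requires its mean and variance on random partitions. Romano, Vinh, Bailey, and Verspoor determined both, under the permutation model, for all measures that are additive over the cells of the contingency table. Their proof of the variance formula treats four relative positions of two cells, one of which needs a second conditioning on a third cell. We give a proof with one conditioning and no cases. A sum over cells is both a sum over rows and a sum over columns, and a row is independent of a column once the two clusters that index them are known. The second moment is therefore a sum of one hypergeometric average per cell, just like the mean. The published formula follows in full generality, and the bound on the cost of the exact variance for $N$ objects and an $r\times c$ table drops from $O(N^3c\max\{r,c\})$ to $O(N^2\min\{r,c\})$.
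\end{abstract}

\section{Introduction}

Two unrelated clusterings of a data set agree to some extent by chance. Subtracting the expected agreement leads to the Adjusted Rand Index (ARI)~\citep{Hubert1985} and the Adjusted Mutual Information (AMI)~\citep{Vinh2009}. Dividing the excess agreement by its standard deviation leads to the Standardized Mutual Information (SMI), which reduces the preference for solutions with many clusters~\citep{Romano2014}. In each case the moments are taken in the permutation model, where the cluster sizes are fixed.

\citet{Romano2016} unified these corrections. Their main result is an exact formula for the mean and the variance of every measure in a family $\mathcal{L}_\phi$ (their Lemmas 1 and 3). The family contains the Rand Index, the Shannon mutual information, and the generalized information theoretic (IT) measures built on the Tsallis entropy.

The mean follows from linearity, so the work lies in the variance. Their proof, which extends that of \citet{Romano2014}, expands the second moment over pairs of cells. It then finds the law of one cell given the other in four cases: the cells coincide, share a row, share a column, or share neither. The last case brings in a third cell and a second conditioning, after which the multiple sums are regrouped. We know of no other proof for the whole family. Later work has developed Monte Carlo estimates~\citep{Klede2023a}, fast methods for the Rand Index~\citep{Klede2023b}, and adjustment under other null models~\citep{Gates2017,Lippitt2026}. Table~\ref{tbl:history} places the present paper among the exact results.

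Our approach is to \emph{expand the second moment over pairs made of a row and a column}. Every row meets every column in exactly one cell, so all such pairs are alike. Moreover, the row and the column are conditionally independent, for a reason that needs no calculation. Independence properties of this kind are classical: they are implicit in the factorization of the law of a contingency table into hypergeometric terms~\citep{Lancaster1949,Irwin1949,Ma2019}. To our knowledge, their use in the row--column expansion and the resulting formula are new. All proofs are in Appendix~\ref{app:proofs}, and none relies on a cited result.

The contributions of this paper are:
\begin{itemize}
\item A short proof of the variance formula of \citet{Romano2016}, for all of $\mathcal{L}_\phi$ and all cluster sizes;
\item A simpler form of that formula, symmetric in the two partitions;
\item A smaller bound on the cost of exact standardization, read off from this form.
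\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Expansion over & Reference\\
\midrule
Mean of the Rand Index & pairs of objects & \citet{Hubert1985}\\
Mean of the Shannon MI & cells & \citet{Vinh2009}\\
Variance of the Shannon MI & pairs of cells & \citet{Romano2014}\\
Mean and variance in $\mathcal{L}_\phi$ & cells, pairs of cells & \citet{Romano2016}\\
Variance in $\mathcal{L}_\phi$ & row--column pairs & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Exact moments under the permutation model.}\label{tbl:history}
\end{table}

\section{Comparing Random Partitions}

Let $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_c)$ be partitions of $N$ objects into nonempty clusters of sizes $a_i=|u_i|$ and $b_j=|v_j|$. Their contingency table has entries $n_{ij}=|u_i\cap v_j|$.

In the \emph{permutation model}, $U$ and $V$ are independent, and each is uniform among the ordered partitions with its prescribed cluster sizes. Holding $U$ fixed would give the table the same law, since relabeling the objects preserves the law of $V$. For our argument it is useful to keep both partitions random.

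In a set of $M$ objects, the overlap of a fixed $s$-subset with a uniformly random $t$-subset has the hypergeometric law $\Hyp(s,t,M)$:
\begin{equation}\label{eq:hyp}
P(n)=\frac{\binom{s}{n}\binom{M-s}{t-n}}{\binom{M}{t}}
=\frac{s!\,t!\,(M-s)!\,(M-t)!}{M!\,n!\,(s-n)!\,(t-n)!\,(M-s-t+n)!},
\end{equation}
for $\max\{0,s+t-M\}\le n\le\min\{s,t\}$. This law is symmetric in $s$ and $t$. We denote the average of a function $f$ under it by
\[
\av{f}{s,t,M}\triangleq\sum_n f(n)P(n).
\]
Sums against a hypergeometric law always run over its support.

\subsection{Generalized Information Theoretic Measures}

For $q>0$ and $q\ne1$, the Tsallis entropy of $U$ is $H_q(U)\triangleq\frac1{q-1}\big(1-\sum_i(a_i/N)^q\big)$. Using the numbers $b_j$ or $n_{ij}$ in place of the $a_i$ gives $H_q(V)$ or $H_q(U,V)$. The generalized mutual information and variation of information~\citep{Furuichi2006,Simovici2007} are
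\[
\MI_q\triangleq H_q(U)+H_q(V)-H_q(U,V),\qquad
\VI_q\triangleq 2H_q(U,V)-H_q(U)-H_q(V).
\]
Put $T_q\triangleq\sum_{ij}n_{ij}^q$ and $D_q\triangleq\frac12\big(\sum_ia_i^q+\sum_jb_j^q\big)$, and let $\bar H_q\triangleq\frac12\big(H_q(U)+H_q(V)\big)$. With $\gamma\triangleq 1/\big((q-1)N^q\big)$, the definitions read
\begin{equation}\label{eq:affine}
H_q(U,V)=\tfrac1{q-1}-\gamma T_q,\qquad
\MI_q=\bar H_q-\gamma(D_q-T_q),\qquad
\VI_q=2\gamma(D_q-T_q).
\end{equation}
On the right-hand sides only $T_q$ is random. The limit $q\to1$ gives the Shannon measures, and $q=2$ gives the Rand Index, which equals $1-\frac{N}{N-1}\VI_2$.

\section{Baseline Adjustment}

The results of this section are due to \citet{Romano2016}. We include them, with the usual arguments, to make the account complete.

\begin{defi}
A measure $S$ belongs to $\mathcal{L}_\phi$ if $S=\alpha+\beta T$ with $T=\sum_{ij}\phi_{ij}(n_{ij})$. Here $\alpha,\beta$ are real numbers and the $\phi_{ij}$ are arbitrary real functions on $\{0,\dots,N\}$, all fixed once the cluster sizes are given.
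\end{defi}

\begin{restatable}{lem}{lemmean}\label{lem:mean}
In the permutation model $n_{ij}\sim\Hyp(a_i,b_j,N)$. Every $S\in\mathcal{L}_\phi$ has mean $\alpha+\beta E[T]$, where
\[
E[T]=\sum_{ij}\av{\phi_{ij}}{a_i,b_j,N}.
\]
\end{restatable}

\subsection{Adjusted Generalized IT Measures}

When their denominators are nonzero, the adjusted measures are
\[
\mathrm{AMI}_q\triangleq\frac{\MI_q-E[\MI_q]}{\bar H_q-E[\MI_q]},\qquad
\mathrm{AVI}_q\triangleq\frac{E[\VI_q]-\VI_q}{E[\VI_q]}.
\]
The choice $\phi_{ij}(n)=n^q$ yields Theorems 1 and 2 of \citet{Romano2016}.

\begin{restatable}{cor}{coradj}\label{cor:adj}
With $E[T_q]$ given by Lemma~\ref{lem:mean}:
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item $E[H_q(U,V)]=\frac1{q-1}\big(1-N^{-q}E[T_q]\big)$;
\item $E[\MI_q]=2\bar H_q-E[H_q(U,V)]$ and $E[\VI_q]=2E[H_q(U,V)]-2\bar H_q$;
\item $\mathrm{AMI}_q=\mathrm{AVI}_q=(T_q-E[T_q])/(D_q-E[T_q])$.
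\end{enumerate}
\end{restatable}

\section{Standardization by Rows and Columns}

Let $R_i\triangleq\sum_j\phi_{ij}(n_{ij})$ and $C_j\triangleq\sum_i\phi_{ij}(n_{ij})$ be the contributions of row $i$ and column $j$ to $T$. Since $T=\sum_iR_i=\sum_jC_j$,
\begin{equation}\label{eq:square}
T^2=\sum_{ij}R_iC_j.
\end{equation}
Once the two sets $u_i$ and $v_j$ are known, \emph{$R_i$ depends only on $V$ and $C_j$ depends only on $U$}. The conditional mean of $R_iC_j$ is thus a product of two means. These turn out to be the following functions of the value $n$ of the common cell $n_{ij}$:
\begin{align}
\rho_{ij}(n)&\triangleq\phi_{ij}(n)+\sum_{j'\ne j}\av{\phi_{ij'}}{a_i-n,\,b_{j'},\,N-b_j},\label{eq:rho}\\
\kappa_{ij}(n)&\triangleq\phi_{ij}(n)+\sum_{i'\ne i}\av{\phi_{i'j}}{b_j-n,\,a_{i'},\,N-a_i}.\label{eq:kappa}
\end{align}
Both are defined for every possible value of $n_{ij}$. Part i) of the next theorem is the new formula, and part ii) is the formula of \citet[Lemma 3]{Romano2016}.

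\begin{restatable}{thm}{thmmain}\label{thm:main}
In the permutation model every $S\in\mathcal{L}_\phi$ has variance $\beta^2\big(E[T^2]-E[T]^2\big)$, where $E[T]$ is given by Lemma~\ref{lem:mean} and $E[T^2]$ by either of the following.
\begin{enumerate}[label=\roman*)]
\item The symmetric form:
\[
E[T^2]=\sum_{ij}\av{\rho_{ij}\,\kappa_{ij}}{a_i,b_j,N}.
\]
\item The nested form:
\begin{align*}
E[T^2]=\sum_{ij}\sum_n\phi_{ij}(n)P(n)\bigg[&\phi_{ij}(n)+\sum_{i'\ne i}\sum_x\phi_{i'j}(x)P(x)\\
&+\sum_{j'\ne j}\sum_yP(y)\Big(\phi_{ij'}(y)+\sum_{i'\ne i}\sum_z\phi_{i'j'}(z)P(z)\Big)\bigg],
\end{align*}
with $n\sim\Hyp(a_i,b_j,N)$, $x\sim\Hyp(b_j-n,a_{i'},N-a_i)$, $y\sim\Hyp(a_i-n,b_{j'},N-b_j)$, and $z\sim\Hyp(a_{i'},b_{j'}-y,N-a_i)$.
\end{enumerate}
\end{restatable}

The only conditional law in the proof is that of a cell given another cell in its row, together with its transpose. This law also appears in the earlier proof. The hard case of that proof, two cells in different rows and different columns, needs no separate treatment here.

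As a check, let all clusters be singletons, with $N\ge2$, and let $\phi_{ij}(n)=w_{ij}n$ for a matrix $w$ whose rows and columns sum to zero. Then $T=\sum_iw_{i\pi(i)}$ for a uniform permutation $\pi$, and $E[T]=0$. Both $\rho_{ij}$ and $\kappa_{ij}$ equal $w_{ij}$ at $n=1$ and $-w_{ij}/(N-1)$ at $n=0$. Part i) gives
\[
\Var(T)=\sum_{ij}w_{ij}^2\Big(\frac1N+\frac{N-1}{N}\cdot\frac1{(N-1)^2}\Big)=\frac1{N-1}\sum_{ij}w_{ij}^2,
\]
which is the variance formula of \citet{Hoeffding1951}.

\subsection{Standardized Generalized IT Measures}

When the variances are nonzero, the standardized measures are
\[
\mathrm{SMI}_q\triangleq\frac{\MI_q-E[\MI_q]}{\sqrt{\Var(\MI_q)}},\qquad
\mathrm{SVI}_q\triangleq\frac{E[\VI_q]-\VI_q}{\sqrt{\Var(\VI_q)}}.
\]
Taking $\phi_{ij}(n)=n^q$ again yields Theorems 4 and 5 of \citet{Romano2016}.

\begin{restatable}{cor}{corstd}\label{cor:std}
With $\Var(T_q)$ given by Theorem~\ref{thm:main}:
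\begin{enumerate}[label=\roman*),itemsep=0pt]
\item $\Var(H_q(U,V))=\Var(\MI_q)=\frac14\Var(\VI_q)=\Var(T_q)/\big((q-1)^2N^{2q}\big)$;
\item $\mathrm{SMI}_q=\mathrm{SVI}_q=\sgn(q-1)\,(T_q-E[T_q])/\sqrt{\Var(T_q)}$.
\end{enumerate}
\end{restatable}

\noindent The factor $\sgn(q-1)$ is absent from the arXiv statement of their Theorem 5. It is needed for $0<q<1$, where $\MI_q$ is a decreasing function of $T_q$.

\paragraph{Computational complexity:} We charge unit cost for an arithmetic operation or an evaluation of $\phi_{ij}$. \citet{Romano2016} give the bounds $O(N\max\{r,c\})$ for the mean and $O(N^3c\max\{r,c\})$ for the variance. The two factors in the symmetric form are computed separately, so evaluating it as written is already cheaper.

\begin{restatable}{prop}{propcost}\label{prop:cost}
For $S\in\mathcal{L}_\phi$, the mean can be computed in $O(N\min\{r,c\})$ operations and the variance in $O(N^2\min\{r,c\})$ operations.
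\end{restatable}

\section{Conclusion}

We derived the exact variance of every measure in $\mathcal{L}_\phi$ by summing one copy of the measure by rows and the other by columns. The independence of the two partitions then replaces the case analysis for pairs of cells. The argument recovers the formula of \citet{Romano2016} term by term. It also gives a symmetric formula, whose cost is at most quadratic in the number of objects when either partition has a bounded number of clusters.

\appendix

\section{Theorem Proofs}\label{app:proofs}

\lemmean*
\begin{proof}
Given $u_i$, the set $v_j$ is a uniform $b_j$-subset of the $N$ objects, so $n_{ij}\sim\Hyp(a_i,b_j,N)$. The rest is linearity of expectation.
\end{proof}

\thmmain*
\begin{proof}
As $S=\alpha+\beta T$, it suffices to compute $E[T^2]$. Fix $i,j$ and condition on the sets $u_i$ and $v_j$. This restricts $U$ and $V$ separately, so they remain independent. Now $R_i=\sum_{j'}\phi_{ij'}(|u_i\cap v_{j'}|)$ is a function of $V$ alone, and likewise $C_j$ is a function of $U$ alone. Hence $R_i$ and $C_j$ are conditionally independent.

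For $j'\ne j$, the set $v_{j'}$ is a uniform $b_{j'}$-subset of the $N-b_j$ objects outside $v_j$, of which $a_i-n_{ij}$ lie in $u_i$. So for any functions $f_1,\dots,f_c$,
\begin{equation}\label{eq:row}
E\Big[\sum_{j'}f_{j'}(n_{ij'})\,\Big|\,u_i,v_j\Big]
=f_j(n_{ij})+\sum_{j'\ne j}\av{f_{j'}}{a_i-n_{ij},\,b_{j'},\,N-b_j}.
\end{equation}
In particular $R_i$ has conditional mean $\rho_{ij}(n_{ij})$. Exchanging $U$ and $V$ shows that $C_j$ has conditional mean $\kappa_{ij}(n_{ij})$. Therefore
\begin{equation}\label{eq:cross}
E[R_iC_j\mid u_i,v_j]=\rho_{ij}(n_{ij})\,\kappa_{ij}(n_{ij})=E[R_i\,\kappa_{ij}(n_{ij})\mid u_i,v_j].
\end{equation}

Take expectations in Eq.~\eqref{eq:cross} and sum over $i,j$. By Eq.~\eqref{eq:square}, the first equality gives i). The second gives
\begin{align*}
E[T^2]&=\sum_iE\Big[\Big(\sum_j\phi_{ij}(n_{ij})\Big)\Big(\sum_{j'}\kappa_{ij'}(n_{ij'})\Big)\Big]\\
&=\sum_{ij}E\Big[\phi_{ij}(n_{ij})\Big(\kappa_{ij}(n_{ij})+\sum_{j'\ne j}\av{\kappa_{ij'}}{a_i-n_{ij},\,b_{j'},\,N-b_j}\Big)\Big],
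\end{align*}
by Eq.~\eqref{eq:row} with $f_{j'}=\kappa_{ij'}$. This is ii): by Eq.~\eqref{eq:kappa} and the symmetry of Eq.~\eqref{eq:hyp}, the first line of the square bracket in ii) is $\kappa_{ij}(n)$, and the round bracket in its second line is $\kappa_{ij'}(y)$.
\end{proof}

\coradj*
\begin{proof}
Parts i) and ii) follow by taking expectations in the definitions. By Eq.~\eqref{eq:affine}, $\mathrm{AMI}_q$ has numerator $\gamma(T_q-E[T_q])$ and denominator $\gamma(D_q-E[T_q])$. For $\mathrm{AVI}_q$ both are doubled.
\end{proof}

\corstd*
\begin{proof}
The three measures in Eq.~\eqref{eq:affine} are affine in $T_q$ with slopes $-\gamma$, $\gamma$, and $-2\gamma$, which proves i). Thus $\mathrm{SMI}_q$ has numerator $\gamma(T_q-E[T_q])$ and denominator $|\gamma|\sqrt{\Var(T_q)}$. For $\mathrm{SVI}_q$ both are doubled.
\end{proof}

\propcost*
\begin{proof}
Tabulate $0!,\dots,N!$ in $O(N)$ operations, so that each probability in Eq.~\eqref{eq:hyp} costs $O(1)$. The formulas of Lemma~\ref{lem:mean} and Theorem~\ref{thm:main}~i) are sums over triples $(i,j,n)$, whose number is at most
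\[
\sum_{ij}\big(\min\{a_i,b_j\}+1\big)\le2\sum_{ij}\min\{a_i,b_j\}\le2N\min\{r,c\}.
\]
For the mean, each triple costs $O(1)$. For the variance each costs $O(N)$, because Eq.~\eqref{eq:rho} has at most $\sum_{j'}(b_{j'}+1)\le2N$ terms when written out, and Eq.~\eqref{eq:kappa} has at most $\sum_{i'}(a_{i'}+1)\le2N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Furuichi(2006)]{Furuichi2006}
S.~Furuichi. Information theoretical properties of Tsallis entropies. \emph{Journal of Mathematical Physics}, 47:023302, 2006.

\bibitem[Gates and Ahn(2017)]{Gates2017}
A.~J. Gates and Y.-Y. Ahn. The impact of random models on clustering similarity. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1701.06508.

\bibitem[Hoeffding(1951)]{Hoeffding1951}
W.~Hoeffding. A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics}, 22:558--566, 1951.

\bibitem[Hubert and Arabie(1985)]{Hubert1985}
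L.~Hubert and P.~Arabie. Comparing partitions. \emph{Journal of Classification}, 2:193--218, 1985.

\bibitem[Irwin(1949)]{Irwin1949}
J.~O. Irwin. A note on the subdivision of $\chi^2$ into components. \emph{Biometrika}, 36:130--134, 1949.

\bibitem[Klede et~al.(2023a)]{Klede2023a}
K.~Klede, L.~Schwinn, D.~Zanca, and B.~Eskofier. FastAMI -- a Monte Carlo approach to the adjustment for chance in clustering comparison metrics. In \emph{AAAI Conference on Artificial Intelligence}, 2023. arXiv:2305.03022.

\bibitem[Klede et~al.(2023b)]{Klede2023b}
K.~Klede, T.~Altstidl, D.~Zanca, and B.~Eskofier. $p$-value adjustment for monotonous, unbiased, and fast clustering comparison. In \emph{Advances in Neural Information Processing Systems 36}, pages 27113--27128, 2023.

\bibitem[Lancaster(1949)]{Lancaster1949}
H.~O. Lancaster. The derivation and partition of $\chi^2$ in certain discrete distributions. \emph{Biometrika}, 36:117--129, 1949.

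\bibitem[Lippitt et~al.(2026)]{Lippitt2026}
W.~L. Lippitt, E.~J. Bedrick, and N.~E. Carlson. Adjusted similarity measures and a violation of expectations. arXiv:2601.10641, 2026.

\bibitem[Ma and Mao(2019)]{Ma2019}
L.~Ma and J.~Mao. Fisher exact scanning for dependency. \emph{Journal of the American Statistical Association}, 114, 2019. arXiv:1608.07885.

\bibitem[Romano et~al.(2014)]{Romano2014}
S.~Romano, J.~Bailey, N.~X. Vinh, and K.~Verspoor. Standardized mutual information for clustering comparisons: one step further in adjustment for chance. In \emph{International Conference on Machine Learning}, PMLR 32(2):1143--1151, 2014.

\bibitem[Romano et~al.(2016)]{Romano2016}
S.~Romano, N.~X. Vinh, J.~Bailey, and K.~Verspoor. Adjusting for chance clustering comparison measures. \emph{Journal of Machine Learning Research}, 17, 2016. Statements are cited from arXiv:1512.01286, December 2015.

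\bibitem[Simovici(2007)]{Simovici2007}
D.~Simovici. On generalized entropy and entropic metrics. \emph{Journal of Multiple-Valued Logic and Soft Computing}, 13, 2007.

\bibitem[Vinh et~al.(2009)]{Vinh2009}
N.~X. Vinh, J.~Epps, and J.~Bailey. Information theoretic measures for clusterings comparison: is a correction for chance necessary? In \emph{International Conference on Machine Learning}, 2009.

\end{thebibliography}

\end{document}
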